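\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sn}{\mathcal{S}}
\newcommand{\gl}{\underline{g}}
\newcommand{\gKL}{g_{\mathrm{KL}}}
\newcommand{\ps}{\mathrm{ps}}

\begin{document}
\title{\huge On Tight Bounds for Symmetric $f$-Divergences of Markov Jump Processes and a Thermodynamic--Clock Uncertainty Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary divergence bounds the entropy production of a Markov jump process from below in terms of the dynamical activity and the precision of a current. We consider finite irreducible processes with time-independent bidirectional rates and a positive initial distribution. We show that, at every finite time, the activity can be replaced by a reduced activity, whose long-time rate in a steady state is the inverse of the mean residual time. For currents of these processes, the resulting inequality contains both the thermodynamic--kinetic and the clock uncertainty relations, and it can improve the former by an unbounded factor. For steady states in the long-time limit and every twice differentiable, strictly convex $f$, we determine the tight lower bound for the $f$-divergence rate between forward and backward jumps under a given precision and mean residual time. It is always given by the binary $f$-divergence $g$ if and only if both $g'(t)/t$ and $t^3g'(t)/g(t)^2$ are non-decreasing.
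\end{abstract}

\section{Introduction}
Divergences between two-element probability measures, called binary divergences, are extremal in several minimization problems for $f$-divergences~\cite{gilardoni,sason,nishiyama_sason}. Nishiyama~\cite{source} proved that a symmetric $f$-divergence is at least $g(\sqrt{\Delta})$, where $g$ is its binary divergence and $\Delta$ is the triangular discrimination, provided that $g'(t)/t$ is non-decreasing. He deduced a bound under given means and variances, and he recovered the relation
\begin{align}
\label{eq_source}
\Sigma_\tau\geq \A_\tau\,\gKL\Bigl(\sqrt{\Sigma^{\ps}_\tau/(2\A_\tau)}\Bigr),\qquad \gKL(t):=t\ln\frac{1+t}{1-t},
\end{align}
for the entropy production $\Sigma_\tau$, pseudo-entropy production $\Sigma_\tau^{\ps}$ and dynamical activity $\A_\tau$ of a Markov jump process. The precision $\Sn_\tau$ of any current is at most $\Sigma^{\ps}_\tau/2$~\cite{shiraishi,vo}. Hence \eqref{eq_source} gives the thermodynamic--kinetic uncertainty relation of Vo, Van Vu and Hasegawa~\cite{vo},
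\begin{align}
\label{eq_tkur}
\Sigma_\tau\geq \A_\tau\,\gKL\Bigl(\sqrt{\Sn_\tau/\A_\tau}\Bigr),
\end{align}
which unifies the thermodynamic~\cite{barato,gingrich} and kinetic~\cite{garrahan,terlizzi} uncertainty relations. As a bound in terms of $\Sn_\tau$ and $\A_\tau$, it is optimal~\cite{vo,nishiyama_thermo}.

Prech et al.~\cite{prech} and Macieszczak~\cite{macieszczak} later sharpened the kinetic relation. At long times, the precision per unit time is at most $1/\T$, where $\T$ is the mean residual time. The rate $1/\T$ is the harmonic mean of the escape rates, while the activity rate is their arithmetic mean. This clock uncertainty relation has been extended to finite times and history-dependent dynamics~\cite{zheng}. It does not involve dissipation, and it is used side by side with the thermodynamic relation (see, e.g.,~\cite{fiusa}). We know of no earlier inequality that unifies it with \eqref{eq_tkur}.

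In this note, we prove
\begin{align}
\label{eq_tcur}
\Sigma_\tau\geq \B_\tau\,\gKL\Bigl(\sqrt{\Sn_\tau/\B_\tau}\Bigr)
\end{align}
for finite irreducible processes with time-independent bidirectional rates and a positive initial distribution. Here $\B_\tau\leq\A_\tau$ is explicit, and $\B_\tau/\tau\to1/\T$ in a steady state. The same replacement in \eqref{eq_source} is false, so the triangular discrimination cannot serve as the intermediate quantity. We use instead a one-parameter family of skew triangular discriminations (Theorem~\ref{th_1}).

For steady states in the long-time limit, we then show that the improvement goes no further. Theorem~\ref{th_2} gives the tight bound for each twice differentiable, strictly convex $f$, together with a necessary and sufficient condition for this bound to be binary. The condition of~\cite{source} is one half of it. Theorem~\ref{th_3} shows that the family of inequalities remains tight when the limiting values of all these $f$-divergences are prescribed at once, through a finitely supported distribution of edge biases.

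\section{Preliminaries}
All logarithms are natural. The function $f:(0,\infty)\to\mathbb{R}$ is always twice differentiable and strictly convex, with $f(1)=0$.

\begin{definition}
For probability measures $P,Q$ with positive densities $p,q$ with respect to $\mu$, the \emph{$f$-divergence} is $D_f(P\|Q):=\int qf(p/q)\,\dif\mu$. Following~\cite{source}, the \emph{binary $f$-divergence} is
\begin{align}
g(t):=\frac{1-t}{2}f\Bigl(\frac{1+t}{1-t}\Bigr)+\frac{1+t}{2}f\Bigl(\frac{1-t}{1+t}\Bigr),\qquad t\in[0,1).
\end{align}
It is differentiable, vanishes at $0$, and is positive on $(0,1)$.
\end{definition}

\begin{definition}
For $\alpha\in[0,1]$ and $v:=\sqrt\alpha$, the \emph{skew triangular discrimination} is
\begin{align}
\Delta_\alpha(P,Q):=\frac14\int\Bigl(\frac{(p-q)^2}{(1+v)p+(1-v)q}+\frac{(p-q)^2}{(1-v)p+(1+v)q}\Bigr)\dif\mu .
\end{align}
This $f$-divergence is a symmetrized form of the one in~\cite{gyorfi}, and $\Delta_0$ is the triangular discrimination. Its binary divergence is
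\begin{align}
g_\alpha(t):=\frac{t^2}{1-\alpha t^2}.
\end{align}
The \emph{envelope} of a binary $f$-divergence $g$ is
\begin{align}
\label{def_env}
\gl(t):=\sup\bigl\{\beta g_\alpha(t):\ \alpha\in[0,1],\ \beta\geq0,\ \beta g_\alpha\leq g\text{ on }[0,1)\bigr\}.
\end{align}
\end{definition}

\begin{definition}
\label{def_process}
A \emph{process} is an irreducible Markov jump process $(X_s)_{s\geq0}$ on a finite set with at least two states, with the following properties. The rate $R_{nm}$ from $m$ to $n\neq m$ does not depend on time, $R_{nm}>0$ implies $R_{mn}>0$, and $p_n(s):=\Pr(X_s=n)$ is positive at $s=0$ for all $n$. We write
\begin{align}
\Gamma_m:=\sum_{n\neq m}R_{nm},\quad K_{nm}:=p_m(s)R_{nm},\quad a_{nm}:=K_{nm}+K_{mn},\quad \theta_{nm}:=\frac{K_{nm}-K_{mn}}{a_{nm}}
\end{align}
for the escape rates, flows, jump frequencies and biases. Sums over pairs of states run over those with $R_{nm}>0$. The \emph{dynamical activity} is $\A_\tau:=\int_0^\tau\dif s\sum_{n<m}a_{nm}$.
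\end{definition}

Since $p_n(s)\geq p_n(0)e^{-\Gamma_ns}$, the biases stay away from $\pm1$ on $[0,\tau]$. As in~\cite{source}, forward and backward jumps are described by the probability densities $P(n,m,s):=K_{nm}(s)/\A_\tau$ and $P^\dagger(n,m,s):=P(m,n,s)$. Pairing $(n,m)$ with $(m,n)$ gives
\begin{align}
\label{eq_Df}
\A_\tau D_f(P\|P^\dagger)=\A_\tau D_f(P^\dagger\|P)=\int_0^\tau\dif s\sum_{n<m}a_{nm}\,g(|\theta_{nm}|).
\end{align}
Thus every $f$-divergence is symmetric on this pair. The \emph{entropy production} $\Sigma_\tau$ is \eqref{eq_Df} for $f(x)=x\ln x$, in which case $g=\gKL$. The \emph{pseudo-entropy production} is $\Sigma^{\ps}_\tau:=2\A_\tau\Delta_0(P,P^\dagger)$.

\begin{definition}
Let $N_{nm}(\tau)$ count the jumps from $m$ to $n$ up to time $\tau$. A \emph{current} is $J_\tau:=\sum_{n\neq m}d_{nm}N_{nm}(\tau)$ with constants $d_{nm}=-d_{mn}$. Its \emph{precision} is
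\begin{align}
\Sn_\tau:=\frac{(\tau\,\partial_\tau\E[J_\tau])^2}{\Var[J_\tau]}.
\end{align}
We consider only currents with $\partial_\tau\E[J_\tau]\neq0$.
\end{definition}

\begin{definition}
Let $\ell_n:=\ln\bigl(p_n(\tau)/p_n(0)\bigr)$. For a real vector $b=(b_n)$, let
\begin{align}
F(b):=\sum_n\frac{b_n^2}{p_n(0)}+\int_0^\tau\dif s\sum_n\Gamma_n\frac{(p_n(s)-b_n)^2}{p_n(s)}.
\end{align}
The \emph{reduced activity} is
\begin{align}
\label{def_B}
\B_\tau:=\min\Bigl\{F(b):\ \sum_nb_n=\sum_nb_n\ell_n=0\Bigr\}.
\end{align}
\end{definition}
Lemma~\ref{lem_1} evaluates this minimum. It satisfies $0<\B_\tau\leq\A_\tau$, and in a steady state, where $p_n(s)=p_n$ for all $s$,
\begin{align}
\label{eq_Bss}
\B_\tau=\Bigl(\sum_n\frac{p_n}{1+\tau\Gamma_n}\Bigr)^{-1}-1.
\end{align}

\begin{definition}
In a steady state, the \emph{activity rate}, the \emph{mean residual time}, and the \emph{long-time relative variance} of a current are
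\begin{align}
A:=\sum_np_n\Gamma_n,\qquad \T:=\sum_n\frac{p_n}{\Gamma_n},\qquad V:=\lim_{\tau\to\infty}\frac{\tau\Var[J_\tau]}{\E[J_\tau]^2}=\lim_{\tau\to\infty}\frac{\tau}{\Sn_\tau}.
\end{align}
The limit exists because the process is finite and irreducible, and $A\T\geq1$ by the Cauchy--Schwarz inequality. The \emph{bias distribution} is $\nu:=A^{-1}\sum_{n<m}a_{nm}\delta_{|\theta_{nm}|}$, and the \emph{$f$-divergence rate} is
\begin{align}
\sigma_f:=A\,D_f(P\|P^\dagger)=A\int g\,\dif\nu .
\end{align}
We also write $\sigma:=\Sigma_\tau/\tau$ and $\sigma^{\ps}:=\Sigma^{\ps}_\tau/\tau$.
\end{definition}

\section{Main results}
\begin{theorem}
\label{th_1}
For every process, every current, every $\tau>0$ and every $\alpha\in[0,1]$,
\begin{align}
\label{th1_1}
\frac1{\Sn_\tau}\geq\frac{\alpha}{\B_\tau}+\frac{1}{\A_\tau\Delta_\alpha(P,P^\dagger)}.
\end{align}
In particular, in a steady state,
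\begin{align}
\label{th1_2}
V\geq\alpha\T+\frac1{A\,\Delta_\alpha(P,P^\dagger)}.
\end{align}
\end{theorem}
The case $\alpha=0$ is the known bound $\Sn_\tau\leq\Sigma_\tau^{\ps}/2$. For $\alpha=1$, \eqref{th1_2} adds a positive term to the clock uncertainty relation $V\geq\T$.

\begin{theorem}
\label{th_2}
\begin{enumerate}[(a)]
\item For every process, every current and every $\tau>0$, we have $\Sn_\tau<\B_\tau$ and
\begin{align}
\label{th2_1}
\A_\tau D_f(P\|P^\dagger)\geq\B_\tau\,\gl\Bigl(\sqrt{\Sn_\tau/\B_\tau}\Bigr).
\end{align}
\item For $\T>0$ and $t\in(0,1)$, let $\mathcal M[\T,t]$ be the set of steady-state processes that have mean residual time $\T$ and carry a current with $V\leq\T/t^2$. Then
\begin{align}
\label{th2_2}
\inf_{\mathcal M[\T,t]}\sigma_f=\frac{\gl(t)}{\T}.
\end{align}
\item We have $\gl=g$ on $(0,1)$ if and only if
\begin{align}
\label{th2_3}
\frac{g'(t)}{t}\quad\text{and}\quad\frac{t^3g'(t)}{g(t)^2}\quad\text{are both non-decreasing on }(0,1).
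\end{align}
In that case, a three-state ring attains \eqref{th2_2} and gives equality in \eqref{th2_1} for every $\tau$. Moreover, the infimum in \eqref{th2_2} is then unchanged if any activity rate $A\geq1/\T$ is also prescribed.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{th_3}
Let $\nu$ be a probability measure with finite support in $(0,1)$, let $A>0$, and let $\T\geq1/A$. Consider all sequences of steady-state processes, each with a current, that have activity rate $A$ and mean residual time $\T$, and along which $D_f(P\|P^\dagger)\to\int g\,\dif\nu$ for every $f$. The infimum of $\liminf V$ over these sequences equals
\begin{align}
\label{th3_1}
\max_{\alpha\in[0,1]}\Bigl(\alpha\T+\frac{1}{A\int g_\alpha\,\dif\nu}\Bigr).
\end{align}
\end{theorem}

\subsection{Proofs}
We need three lemmas. The first two lead to the lower bounds, and the third supplies the extremal processes.

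\begin{lemma}
\label{lem_1}
Let $\omega_n^{-1}:=p_n(0)^{-1}+\Gamma_n\int_0^\tau p_n(s)^{-1}\dif s$. Then
\begin{align}
\label{lem1_1}
0<\B_\tau=\A_\tau-\tau^2\min_{c_0,c_1\in\mathbb R}\sum_n\omega_n(\Gamma_n-c_0-c_1\ell_n)^2 .
\end{align}
In a steady state, \eqref{eq_Bss} holds, $\B_\tau/\tau\to1/\T$ as $\tau\to\infty$, and $\B_\tau<\A_\tau$ unless all escape rates are equal.
\end{lemma}
\begin{proof}
Put $b_n=\omega_nx_n$ and $(x,y)_\omega:=\sum_n\omega_nx_ny_n$. Expanding the square gives
\begin{align}
F(b)=\A_\tau-2\tau(\Gamma,x)_\omega+(x,x)_\omega .
\end{align}
The constraints say that $x$ is orthogonal to $1$ and $\ell$. The minimizer is therefore $\tau$ times the projection of $\Gamma$ onto their orthogonal complement, which gives the equality in \eqref{lem1_1}. The minimum is positive because $F(0)=\A_\tau>0$ and $F(b)\geq\sum_nb_n^2/p_n(0)$.

In a steady state $\ell=0$, so the last assertion follows from \eqref{lem1_1}. With $z_n:=1-b_n/p_n$, the constraint becomes $\sum_np_nz_n=1$, and $F(b)=\sum_np_n(1+\tau\Gamma_n)z_n^2-1$. By the Cauchy--Schwarz inequality, the minimum is attained for $z_n\propto(1+\tau\Gamma_n)^{-1}$. This gives \eqref{eq_Bss}, and the limit follows.
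\end{proof}

The next lemma is an inequality of Cram\'er--Rao type. For $b=0$ it is the bound of~\cite{shiraishi,vo}. The vector $b$ shifts the occupation probabilities, in the spirit of the large-deviation argument of~\cite{macieszczak}. We give a direct proof by the standard martingale decomposition.

\begin{lemma}
\label{lem_2}
Let $\sum_nb_n=0$ and $z_n(s):=1-b_n/p_n(s)$. Every current satisfies
\begin{align}
\label{lem2_1}
\Sn_\tau\leq I(b):=\sum_n\frac{b_n^2}{p_n(0)}+\int_0^\tau\dif s\sum_{n<m}\frac{(K_{nm}z_m-K_{mn}z_n)^2}{a_{nm}}.
\end{align}
Furthermore, if the process is in a steady state and $\sum_{n\neq m}R_{nm}d_{nm}=1$ for each $m$, then
\begin{align}
\label{lem2_2}
\frac{\tau}{\Sn_\tau}=V=\sum_{n<m}a_{nm}d_{nm}^2\qquad\text{for all }\tau>0.
\end{align}
\end{lemma}
\begin{proof}
Let $\psi_m(s):=\E[J_\tau-J_s\mid X_s=m]$ and $\phi_{nm}(s):=d_{nm}+\psi_n(s)-\psi_m(s)$, so that $\phi_{nm}=-\phi_{mn}$. For each $m$, the backward equation is
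\begin{align}
\label{pr_back}
-\dot\psi_m(s)=\sum_{n\neq m}R_{nm}\phi_{nm}(s),\qquad\psi_m(\tau)=0.
\end{align}
The processes $M_{nm}(s):=N_{nm}(s)-R_{nm}\int_0^s1\{X_{s'}=m\}\dif s'$ are orthogonal square-integrable martingales, whose predictable variations are the subtracted integrals. Summing the jumps and the drift of $J_s+\psi_{X_s}(s)$ and using \eqref{pr_back}, we have $J_\tau=\psi_{X_0}(0)+\sum_{n\neq m}\int_0^\tau\phi_{nm}\dif M_{nm}$. Hence
\begin{align}
\label{pr_var}
\Var[J_\tau]=\sum_mp_m(0)\bigl(\psi_m(0)-\E[J_\tau]\bigr)^2+\int_0^\tau\dif s\sum_{n<m}a_{nm}\phi_{nm}^2 .
\end{align}
Since $\psi_m(s)$ depends on $s$ and $\tau$ only through $\tau-s$,
\begin{align}
-\sum_mp_m(s)\dot\psi_m(s)=\partial_\tau\E[J_\tau-J_s]=\partial_\tau\E[J_\tau].
\end{align}
We multiply \eqref{pr_back} by $p_m(s)-b_m=p_m(s)z_m(s)$, sum over $m$, and integrate over $s$. Using $\sum_mb_m=0$, we obtain
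\begin{align}
\label{pr_mean}
\tau\,\partial_\tau\E[J_\tau]=\sum_mb_m\bigl(\psi_m(0)-\E[J_\tau]\bigr)+\int_0^\tau\dif s\sum_{n<m}(K_{nm}z_m-K_{mn}z_n)\phi_{nm}.
\end{align}
By the Cauchy--Schwarz inequality and \eqref{pr_var}, the square of \eqref{pr_mean} is at most $I(b)\Var[J_\tau]$. This proves \eqref{lem2_1}. Under the additional assumptions, $\psi_m(s)=\tau-s$ solves \eqref{pr_back}. Then $\E[J_\tau]=\tau$ and $\phi=d$, and \eqref{pr_var} gives \eqref{lem2_2}.
\end{proof}

A \emph{component} is a triple $(\pi_i,h_i,\nu_i)$, where $\pi_i,h_i>0$ and $\nu_i$ is a probability measure with finite support in $(0,1)$. It describes a ring that contributes $\pi_i$ to the activity rate and has mean holding time $h_i$ and bias distribution $\nu_i$. The next lemma joins such rings by weak links.

\begin{lemma}
\label{lem_3}
Let finitely many components satisfy $\sum_i\pi_ih_i=1$, and let
\begin{align}
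\xi_i:=\int u^2\,\nu_i(\dif u),\qquad W:=\sum_i\frac{\pi_ih_i^2}{\xi_i}.
\end{align}
For every $\varepsilon\in(0,1)$, there is a steady-state process with
\begin{align}
\label{lem3_1}
A=\sum_i\pi_i,\qquad\T=\sum_i\pi_ih_i^2,\qquad\nu=\frac1A\sum_i\pi_i\nu_i,
\end{align}
which carries a current with $V\leq W/(1-\varepsilon)$. Its escape rate has the stationary distribution $\sum_i\pi_ih_i\delta_{1/h_i}$.
\end{lemma}
\begin{proof}
Define $A$ and $\nu$ by \eqref{lem3_1}, let $t_1,\dots,t_k$ be the atoms of $\nu$, and let $L:=2k+1$. The positive numbers
\begin{align}
c^l_{ij}:=(1-\varepsilon)\,\pi_i\,\nu_i(\{t_l\})\,1\{i=j\}+\varepsilon\,\frac{\pi_i\pi_j}{A}\,\nu(\{t_l\})
\end{align}
satisfy $c^l_{ij}=c^l_{ji}$, $\sum_{j,l}c^l_{ij}=\pi_i$ and $\sum_{i,j}c^l_{ij}=A\nu(\{t_l\})$.

The states are the pairs $(i,r)$ with $r\in\mathbb Z/L\mathbb Z$. For all $i,j,r$ and $1\leq l\leq k$, we set the flow from $(i,r)$ to $(j,r+l)$ equal to $c^l_{ij}(1+t_l)/(2L)$, and the reverse flow equal to $c^l_{ij}(1-t_l)/(2L)$. No pair of states is used twice, because $\pm1,\dots,\pm k$ are distinct modulo $L$. The graph is connected. By the symmetry of $c^l$, the total inflow and the total outflow at $(i,r)$ both equal $\pi_i/L$.

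Put $p_{(i,r)}:=\pi_ih_i/L$, and define each rate as the flow divided by the probability of the state that it leaves. Then $p$ is stationary, $\Gamma_{(i,r)}=1/h_i$, and \eqref{lem3_1} holds.

Let $e_i:=\sum_lc^l_{ii}t_l^2\geq(1-\varepsilon)\pi_i\xi_i$. We give the jump from $(i,r)$ to $(i,r\pm l)$ the weight $\pm\pi_ih_it_l/e_i$, and jumps between different components the weight $0$. At $m=(i,r)$,
\begin{align}
\sum_{n\neq m}R_{nm}d_{nm}=\frac{1}{\pi_ih_i}\sum_lc^l_{ii}t_l\cdot\frac{\pi_ih_it_l}{e_i}=1.
\end{align}
Therefore \eqref{lem2_2} gives $V=\sum_i(\pi_ih_i)^2/e_i\leq W/(1-\varepsilon)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th_1}}\mbox{}
\begin{proof}
Lemma~\ref{lem_2} with $b=0$ gives the case $\alpha=0$. It also shows that $\Delta_\alpha\geq\Delta_0>0$. Let $\alpha\in(0,1]$, let $b$ attain the minimum in \eqref{def_B}, and let $z_n:=1-b_n/p_n(s)$. For $n<m$, put
\begin{align}
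x_{nm}:=\frac{z_m+z_n}2,\qquad y_{nm}:=\frac{z_m-z_n}2,
\end{align}
and write $\langle w\rangle:=\int_0^\tau\dif s\sum_{n<m}a_{nm}w_{nm}$. Omitting the edge indices, we have $K_{nm}=a(1+\theta)/2$ and $K_{mn}=a(1-\theta)/2$. Thus
\begin{align}
\label{pr1_1}
K_{nm}z_m-K_{mn}z_n=a(y+\theta x),\qquad K_{nm}z_m^2+K_{mn}z_n^2=a(x^2+y^2+2\theta xy).
\end{align}

We first evaluate the cross terms. The master equation $\dot p_n=\sum_{m\neq n}(K_{nm}-K_{mn})$ implies that, for every vector $w$,
\begin{align}
\sum_{n<m}a_{nm}\theta_{nm}(w_m-w_n)=-\sum_n\dot p_nw_n .
\end{align}
We apply this to $w=z$ and $w=z^2$ and integrate over $s$. Since $\sum_n\dot p_n=0$ and $\sum_nb_n\ell_n=0$,
\begin{align}
\label{pr1_2}
2\langle\theta y\rangle&=\sum_nb_n\ell_n=0,\\
\label{pr1_3}
4\langle\theta xy\rangle&=-\int_0^\tau\dif s\sum_n\dot p_n\Bigl(1-\frac{2b_n}{p_n}+\frac{b_n^2}{p_n^2}\Bigr)=\sum_nb_n^2\Bigl(\frac1{p_n(\tau)}-\frac1{p_n(0)}\Bigr).
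\end{align}
It follows from \eqref{pr1_3} that
\begin{align}
C:=\sum_n\frac{b_n^2}{p_n(0)}+\langle y^2\rangle+2\langle\theta xy\rangle=\frac12\sum_nb_n^2\Bigl(\frac1{p_n(0)}+\frac1{p_n(\tau)}\Bigr)+\langle y^2\rangle\geq0.
\end{align}
The second identity in \eqref{pr1_1} gives
\begin{align}
\label{pr1_4}
\B_\tau=F(b)=C+\langle x^2\rangle .
\end{align}

For $\lambda\in\mathbb R$, replacing $b$ by $\lambda b$ changes $x$ to $\lambda x+1-\lambda$ and $y$ to $\lambda y$. By Lemma~\ref{lem_2}, the first identity in \eqref{pr1_1}, and \eqref{pr1_2},
\begin{align}
\label{pr1_5}
\Sn_\tau\leq I(\lambda b)=\lambda^2C+\bigl\langle\theta^2(\lambda x+1-\lambda)^2\bigr\rangle .
\end{align}
For $0<|\theta|<1$, the Cauchy--Schwarz inequality in Sedrakyan's form gives
\begin{align}
\label{pr1_6}
\theta^2(\lambda x+1-\lambda)^2=\frac{(\lambda x+1-\lambda)^2}{\alpha+(\theta^{-2}-\alpha)}\leq\frac{\lambda^2x^2}{\alpha}+(1-\lambda)^2g_\alpha(|\theta|).
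\end{align}
The inequality between the outer terms also holds for $\theta=0$. Combining \eqref{pr1_4}--\eqref{pr1_6} with $C\leq C/\alpha$ and \eqref{eq_Df}, we have
\begin{align}
\Sn_\tau\leq\lambda^2\,\frac{\B_\tau}{\alpha}+(1-\lambda)^2\A_\tau\Delta_\alpha(P,P^\dagger).
\end{align}
The minimum of the right side over $\lambda$ is $\bigl(\alpha/\B_\tau+1/(\A_\tau\Delta_\alpha)\bigr)^{-1}$, which proves \eqref{th1_1}. In a steady state, $\A_\tau=\tau A$ and $\Delta_\alpha$ does not depend on $\tau$. Multiplying \eqref{th1_1} by $\tau$, letting $\tau\to\infty$ and using Lemma~\ref{lem_1}, we obtain \eqref{th1_2}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th_2}}\mbox{}
\begin{proof}
(a) Since $\Delta_1(P,P^\dagger)<\infty$, \eqref{th1_1} with $\alpha=1$ gives $\Sn_\tau<\B_\tau$. For every $\alpha$, it can therefore be rearranged as
\begin{align}
\label{pr2_1}
\A_\tau\Delta_\alpha(P,P^\dagger)\geq\Bigl(\frac1{\Sn_\tau}-\frac\alpha{\B_\tau}\Bigr)^{-1}=\B_\tau\,g_\alpha\Bigl(\sqrt{\Sn_\tau/\B_\tau}\Bigr).
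\end{align}
If $\beta g_\alpha\leq g$, then $D_f(P\|P^\dagger)\geq\beta\Delta_\alpha(P,P^\dagger)$ by \eqref{eq_Df}. Taking the supremum over such pairs $(\alpha,\beta)$ proves \eqref{th2_1}.

(b) The same argument, starting from \eqref{th1_2}, shows that $\sigma_f\geq\gl(t)/\T$ on $\mathcal M[\T,t]$. For the converse, we rescale time so that $\T=1$. For a probability measure $\nu$ with finite support in $(0,1)$, let
\begin{align}
Z(\nu):=\Bigl(\frac1{\int u^2\,\nu(\dif u)},\ \frac1{\int g\,\dif\nu}\Bigr)\in(1,\infty)\times(0,\infty).
\end{align}
Let $\mathcal C$ be the convex hull of all these points, and let $H(y):=\sup\{w:(y,w)\in\mathcal C\}$ for $y>1$. The function $H$ is positive and concave, so it is either identically $+\infty$ or finite and continuous. Put $y_0:=1/t^2$. We show that
\begin{align}
\label{pr2_2}
\inf_{\mathcal M[1,t]}\sigma_f\leq\frac1{H(y_0)}\leq\gl(t).
\end{align}

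Let $(y,w)=\sum_i\lambda_iZ(\nu_i)$ be a convex combination with all $\lambda_i>0$ and $y<y_0$. Put $\gamma_i:=\int g\,\dif\nu_i$, $h_i:=w\gamma_i$ and $\pi_i:=\lambda_i/h_i^2$. Since $\sum_i\lambda_i/\gamma_i=w$,
\begin{align}
\sum_i\pi_ih_i=1,\qquad\sum_i\pi_ih_i^2=1,\qquad W=y,\qquad\sum_i\pi_i\gamma_i=\frac1w .
\end{align}
For small $\varepsilon$, Lemma~\ref{lem_3} gives a process in $\mathcal M[1,t]$ with $\sigma_f=1/w$. Letting $w\to H(y)$ and then $y\uparrow y_0$ proves the first inequality in \eqref{pr2_2}.

The second inequality is trivial if $H\equiv+\infty$. Otherwise, let $c_1y-c_0$ be a supporting line of $H$ at $y_0$, so that
\begin{align}
\label{pr2_3}
w\leq c_1y-c_0\ \text{ on }\mathcal C,\qquad H(y_0)=c_1y_0-c_0 .
\end{align}
This line is positive for all $y>1$, and hence $c_0\leq c_1$. If $Z(\nu)=(y,w)$ and $\lambda\in(0,1)$, then $Z(\lambda\nu+(1-\lambda)\delta_u)\to(y/\lambda,w/\lambda)$ as $u\downarrow0$. So \eqref{pr2_3} gives $w\leq c_1y-\lambda c_0$, and letting $\lambda\downarrow0$ gives $w\leq c_1y$. This inequality extends to $\mathcal C$. Therefore $0<H(y_0)\leq c_1y_0$, which implies $c_1>0$ and $c_0\geq0$.

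Let $\alpha:=c_0/c_1\in[0,1]$ and $\beta:=1/c_1$. Applied to the points $Z(\delta_u)$, \eqref{pr2_3} says that $\beta g_\alpha\leq g$. It also gives $\beta g_\alpha(t)=1/H(y_0)$, and \eqref{pr2_2} follows.

(c) Let $H_0(y):=1/g(y^{-1/2})$ for $y>1$. At $x=t^2$ and $y=t^{-2}$, we have
\begin{align}
\frac{\dif}{\dif x}g(\sqrt x)=\frac{g'(t)}{2t},\qquad H_0'(y)=\frac{t^3g'(t)}{2g(t)^2}.
\end{align}
Thus \eqref{th2_3} means that $g(\sqrt x)$ is convex and $H_0$ is concave. If $\gl=g$, then $g(\sqrt x)$ is a supremum of the convex functions $\beta x/(1-\alpha x)$, and $H_0$ is an infimum of the affine functions $(y-\alpha)/\beta$ with $\beta>0$. Hence \eqref{th2_3} holds.

Conversely, assume \eqref{th2_3} and fix $t\in(0,1)$. The tangent $c_1y-c_0$ of $H_0$ at $y=t^{-2}$ lies above $H_0>0$, so $c_0\leq c_1$. Its coefficients are
\begin{align}
c_1=\frac{t^3g'(t)}{2g(t)^2},\qquad c_0=\frac{tg'(t)-2g(t)}{2g(t)^2}.
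\end{align}
The first condition in \eqref{th2_3} gives $0<g(t)=\int_0^tg'(u)\dif u\leq tg'(t)/2$. Hence $c_1>0$ and $c_0\geq0$. With $\alpha:=c_0/c_1$ and $\beta:=1/c_1$, we have $\beta g_\alpha\leq g$ with equality at $t$. Therefore $\gl(t)=g(t)$.

It remains to prove the statements on equality. Take three states on a ring, with forward rates $(1+t)/(2\T)$, backward rates $(1-t)/(2\T)$ and the uniform distribution. The net number of forward jumps is a difference of two independent Poisson variables, with mean $\tau t/\T$ and variance $\tau/\T$. Thus $\A_\tau=\B_\tau=\tau/\T$, $\Sn_\tau=t^2\B_\tau$ and $D_f(P\|P^\dagger)=g(t)$. This gives equality in \eqref{th2_1} and \eqref{th2_2}, with $A=1/\T$.

Finally, let $\T=1$ and $A>1$. Fix $u\in(t,1)$ and $u_0\in(0,1)$. For small $\eta>0$, take the components $(\pi_1,h_1,\delta_u)$ and $(A-\pi_1,\eta,\delta_{u_0})$, where
\begin{align}
\pi_1:=\frac{(1-A\eta)^2}{1-2\eta+A\eta^2},\qquad h_1:=\eta+\frac{1-A\eta}{\pi_1}.
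\end{align}
They satisfy $\sum_i\pi_i=A$ and $\sum_i\pi_ih_i=\sum_i\pi_ih_i^2=1$. As $\eta\downarrow0$, we have $\pi_1,h_1\to1$ and $W\to u^{-2}<t^{-2}$. Lemma~\ref{lem_3} therefore gives processes in $\mathcal M[1,t]$ with activity rate $A$ and $\sigma_f\to g(u)+(A-1)g(u_0)$. This value tends to $g(t)$ as $u\downarrow t$ and $u_0\downarrow0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th_3}}\mbox{}
\begin{proof}
Each $\Delta_\alpha$ is an $f$-divergence, so \eqref{th1_2} shows that $\liminf V$ is at least \eqref{th3_1}. For the converse, we rescale time so that $A=1$, and put
\begin{align}
m_\alpha:=\int g_\alpha\dif\nu,\qquad\rho(\alpha):=\frac{1}{m_\alpha^2}\int g_\alpha^2\dif\nu .
\end{align}
It suffices to approach the value $\alpha\T+1/m_\alpha$ for one $\alpha\in[0,1]$. Let $t_1,\dots,t_k$ be the atoms of $\nu$, and let $\mathcal F_\alpha$ be the family of components
\begin{align}
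(\pi_i,h_i,\nu_i):=\bigl(\nu(\{t_i\}),\ g_\alpha(t_i)/m_\alpha,\ \delta_{t_i}\bigr),\qquad 1\leq i\leq k .
\end{align}
Since $t_i^{-2}=\alpha+1/g_\alpha(t_i)$, this family satisfies
\begin{align}
\label{pr3_1}
\sum_i\pi_i\nu_i=\nu,\qquad\sum_i\pi_ih_i=1,\qquad\sum_i\pi_ih_i^2=\rho(\alpha),\qquad W=\alpha\rho(\alpha)+\frac1{m_\alpha}.
\end{align}
As $\rho$ is continuous, one of the following cases occurs. In each case, we apply Lemma~\ref{lem_3} with $\varepsilon\downarrow0$.

\emph{Case 1: $\T=\rho(\alpha)$ for some $\alpha\in[0,1]$.} By \eqref{pr3_1}, the family $\mathcal F_\alpha$ has the prescribed $A$, $\T$ and $\nu$, and $W=\alpha\T+1/m_\alpha$.

\emph{Case 2: $1\leq\T<\rho(0)$.} Choose $\lambda\in[0,1)$ with $\lambda\rho(0)+1-\lambda=\T$. We multiply each $\pi_i$ in $\mathcal F_0$ by $\lambda$, discarding these components if $\lambda=0$, and add the component $(1-\lambda,1,\nu)$. The new family has the prescribed $A$, $\T$ and $\nu$, and $W=\lambda/m_0+(1-\lambda)/m_0=1/m_0$.

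\emph{Case 3: $\T>\rho(1)$.} Fix $u\in(0,1)$. For small $\eta>0$, the intermediate value theorem gives a solution $w\in(0,\sqrt{\T})$ of
\begin{align}
\frac{(1-w\sqrt\eta)^2}{1-\eta}\,\rho(1)+w^2=\T,
\end{align}
and $w^2\to\T-\rho(1)$ as $\eta\downarrow0$. In $\mathcal F_1$, we multiply each $\pi_i$ by $1-\eta$ and each $h_i$ by $(1-w\sqrt\eta)/(1-\eta)$. We then add the component $(\eta,w/\sqrt\eta,\delta_u)$. The new family satisfies $\sum_i\pi_ih_i=1$ and has the prescribed $A$ and $\T$. Its bias distribution is $(1-\eta)\nu+\eta\delta_u$. As $\eta\downarrow0$, it follows that $D_f(P\|P^\dagger)\to\int g\,\dif\nu$ for every $f$, and
\begin{align}
W\to\rho(1)+\frac1{m_1}+\frac{\T-\rho(1)}{u^2}.
\end{align}
The infimum of this limit over $u\in(0,1)$ is $\T+1/m_1$.
\end{proof}

\section{Applications of main results}
\subsection{Bounds for particular $f$-divergences}
Suppose that $g=\int g_\alpha\,\kappa(\dif\alpha)$ for a finite positive measure $\kappa$ on $[0,1]$. For $t,u\in(0,1)$, the Cauchy--Schwarz inequality gives
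\begin{align}
g(u)=\int\frac{\kappa(\dif\alpha)}{u^{-2}-\alpha}\geq\frac{g(t)^2}{\int g_\alpha(t)^2(u^{-2}-\alpha)\,\kappa(\dif\alpha)},
\end{align}
with equality at $u=t$. As a function of $u$, the right side has the form $\beta g_{\bar\alpha}(u)$ with $\bar\alpha\in[0,1]$. Hence $\gl=g$. This covers the triangular discrimination and the other three divergences treated in~\cite{source}. The following identities can be checked by expanding in powers of $t$; see~\cite{nishiyama_sason} for integral representations of this kind.
\begin{itemize}
\item Kullback--Leibler divergence:
\begin{align}
\label{eq_KLmix}
\gKL(t)=2\int_0^1g_{v^2}(t)\,\dif v .
\end{align}
\item Squared Hellinger distance:
\begin{align}
1-\sqrt{1-t^2}=\frac2\pi\int_0^1\sqrt{1-v^2}\,g_{v^2}(t)\,\dif v .
\end{align}
\item Jensen--Shannon divergence:
\begin{align}
\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t)=\int_0^1(1-v)\,g_{v^2}(t)\,\dif v .
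\end{align}
\end{itemize}

The condition of~\cite{source} alone does not imply $\gl=g$. For $f(x)=x^3-1$, we have
\begin{align}
g(t)=\frac{12t^2+4t^4}{(1-t^2)^2}.
\end{align}
This is a power series in $t^2$ with non-negative coefficients, so $g'(t)/t$ is non-decreasing. On the other hand, $\beta g_\alpha\leq g$ forces $\beta\leq12$ as $t\downarrow0$, and $12g_1\leq g$. Thus $\gl(t)=12t^2/(1-t^2)$. The binary value exceeds the true infimum in \eqref{th2_2} by the factor $(1+t^2/3)/(1-t^2)$, which is unbounded.

\subsection{Application to entropy production}
Theorem~\ref{th_2} for the Kullback--Leibler divergence gives the following thermodynamic--clock uncertainty relation.

\begin{corollary}
\label{cor_1}
Every current of every process satisfies \eqref{eq_tcur}. In a steady state,
\begin{align}
\label{eq_long}
\sigma\geq\frac1\T\,\gKL\Bigl(\sqrt{\T/V}\Bigr).
\end{align}
The right side is the infimum of $\sigma$ under given $\T$, given $A\geq1/\T$, and a given upper bound $V>\T$ on the relative variance.
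\end{corollary}

Since $\gKL(t)/t^2$ is strictly increasing, \eqref{eq_tcur} is strictly stronger than \eqref{eq_tkur} whenever $\B_\tau<\A_\tau$. In a steady state, this holds as soon as two escape rates differ. Inequality \eqref{eq_long} also gives the cost of approaching the clock limit with a current. If $V\leq\T/(1-\varepsilon)$, then
\begin{align}
\sigma\T\geq\gKL(\sqrt{1-\varepsilon})=\ln\frac4\varepsilon+o(1)\qquad(\varepsilon\downarrow0).
\end{align}

\begin{example}
Take four states on a ring, with mean holding times $1+\eta$ and $1-\eta$ alternately, where $\eta\in(0,1)$. Each jump goes forward with probability $(1+u)/2$ and backward otherwise, where $u\in(0,1)$. The stationary probabilities are $(1\pm\eta)/4$. Give a forward jump out of a state with holding time $1\pm\eta$ the weight $u^{-1}\pm\eta$. Then \eqref{lem2_2} applies, and
\begin{align}
A=1,\qquad\T=1+\eta^2,\qquad\sigma=\gKL(u),\qquad V=u^{-2}+\eta^2 .
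\end{align}
This is a case of equality in \eqref{th1_2} with $\alpha=1$. As $u\uparrow1$, the rate $\sigma$ diverges. The lower bound on $\sigma$ from \eqref{eq_tkur} stays below the constant $\gKL\bigl((1+\eta^2)^{-1/2}\bigr)$, whereas the bound \eqref{eq_long} is asymptotic to $\sigma/(1+\eta^2)$. Moreover, \eqref{eq_source} holds with equality here, while $\B_\tau<\A_\tau$. Hence $\A_\tau$ cannot be replaced by $\B_\tau$ in \eqref{eq_source}.
\end{example}

The next result shows that the mean residual time also governs the first correction to the thermodynamic uncertainty relation $V\geq2/\sigma$.

\begin{corollary}
\label{cor_2}
Every current of every process satisfies
\begin{align}
\label{eq_linear}
\frac1{\Sn_\tau}\geq\frac2{\Sigma_\tau}+\frac1{3\B_\tau}.
\end{align}
Fix a finitely supported stationary distribution of the escape rate, with mean residual time $\T$. Let $V_{\inf}(\sigma)$ be the infimum of $V$ over all steady-state processes with this distribution and entropy production rate $\sigma$, and over their currents. Then
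\begin{align}
\label{eq_asym}
V_{\inf}(\sigma)=\frac2\sigma+\frac\T3+O(\sigma)\quad(\sigma\downarrow0),\qquad\lim_{\sigma\to\infty}V_{\inf}(\sigma)=\T .
\end{align}
\end{corollary}
\begin{proof}
Since $2k-1\leq3^{k-1}$ for integers $k\geq1$, we have $\gKL(t)=2\sum_{k\geq1}t^{2k}/(2k-1)\geq2g_{1/3}(t)$. Theorem~\ref{th_1} with $\alpha=1/3$ therefore gives \eqref{eq_linear} and $V\geq2/\sigma+\T/3$. With $\alpha=1$, it gives $V\geq\T$.

For the upper bounds, let the escape rate equal $\Gamma_i$ with probability $q_i>0$, and define $t_i$ by $\gKL(t_i)=\sigma/\Gamma_i$. The components $(q_i\Gamma_i,1/\Gamma_i,\delta_{t_i})$ give the entropy production rate $\sigma$. By Lemma~\ref{lem_3},
\begin{align}
V_{\inf}(\sigma)\leq\sum_i\frac{q_i}{\Gamma_it_i^2}.
\end{align}
As $\sigma\downarrow0$, the series for $\gKL$ gives $t_i^{-2}=2\Gamma_i/\sigma+1/3+O(\sigma)$. As $\sigma\to\infty$, we have $t_i\to1$. This proves \eqref{eq_asym}.
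\end{proof}

Finally, we ask when the precision and the reduced activity improve \eqref{eq_source} itself.

\begin{corollary}
\label{cor_3}
Every current of every process satisfies
\begin{align}
\label{eq_both}
\Sigma_\tau\geq2\int_0^1\max\Bigl\{\Bigl(\frac2{\Sigma^{\ps}_\tau}-\frac{v^2}{\A_\tau}\Bigr)^{-1},\ \Bigl(\frac1{\Sn_\tau}-\frac{v^2}{\B_\tau}\Bigr)^{-1}\Bigr\}\dif v .
\end{align}
This implies both \eqref{eq_source} and \eqref{eq_tcur}. It is strictly stronger than \eqref{eq_source} if and only if
\begin{align}
\label{eq_threshold}
\frac1{\Sn_\tau}<\frac2{\Sigma_\tau^{\ps}}+\frac1{\B_\tau}-\frac1{\A_\tau}.
\end{align}
\end{corollary}
\begin{proof}
By \eqref{eq_KLmix}, $\Sigma_\tau=2\int_0^1\A_\tau\Delta_{v^2}(P,P^\dagger)\dif v$. Since $x/(1-\alpha x)$ is convex, Jensen's inequality gives $\Delta_\alpha\geq g_\alpha(\sqrt{\Delta_0})$, which is a case of \cite[Theorem 1]{source}. This yields the first entry of the maximum, and \eqref{pr2_1} yields the second. Keeping only one entry gives \eqref{eq_source} or \eqref{eq_tcur}, respectively. Both entries are continuous in $v$. Since $\B_\tau\leq\A_\tau$, the second exceeds the first for some $v$ exactly when it does so for $v=1$, which is \eqref{eq_threshold}.
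\end{proof}

For steady states in the long-time limit, this threshold cannot be moved. Indeed, take $\nu=\delta_u$ with $u^2=\sigma^{\ps}/(2A)\in(0,1)$ in Theorem~\ref{th_3}. Then \eqref{th3_1} equals $2/\sigma^{\ps}+\T-1/A$. Any larger upper bound on $V$ is therefore met by a sequence of processes with the given $A$ and $\T$, whose pseudo-entropy production rates tend to $\sigma^{\ps}$ and which approach equality in \eqref{eq_source}.

\section{Conclusion}
For the processes of Definition~\ref{def_process}, the binary lower bound on entropy production in terms of the precision of a current remains valid with the reduced activity in place of the dynamical activity. This unifies the thermodynamic--kinetic and clock uncertainty relations for currents. For steady states in the long-time limit, the tight bound under a given precision and mean residual time is determined by the envelope $\gl$, and it is binary at every precision exactly under \eqref{th2_3}.

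We have not determined the tight bound at a fixed finite time when $\gl\neq g$, or when the process is not in a steady state. The value of $V_{\inf}(\sigma)$ between the two limits in \eqref{eq_asym} also remains open.

\end{document}
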